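# How Fast Can a Discrete Diffusion Model Be Sampled? A Square-Root Law from a Fourth Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

How many network evaluations does it take to sample a discrete diffusion model? Existing guarantees for general data are linear, either in the sequence length $L$ or in $D$, the smaller of the data's total correlation and dual total correlation. We show that one more scalar output, the likelihood of the noisy input, reduces the count to $\sqrt D$ up to logarithms. This holds for masked, uniform, and interpolating noise, with no dependence on the vocabulary size $V$ except through $D\le L\log V$, and with polylogarithmic dependence on the target accuracy. Any-order autoregressive networks already compute this scalar, and for them the sampler is exactly lossless.

The sampler repairs a speculative draft at locations found by bisection. A bijection between the places where a draft becomes valid and the places where it fails keeps the output unbiased. Two lower bounds accompany the result. Without the scalar, every sampler needs $\tilde\Omega(L)$ evaluations in the worst case once $V\ge L$, for all three kernels and at any inverse-polynomial model accuracy. With it, the exponent $1/2$ of $D$ cannot be improved.

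## 1 Introduction

The appeal of discrete diffusion is that one network evaluation (NFE) predicts every token, so that a sequence might be generated in far fewer evaluations than its length. Casado Noguerales et al. (2026) identified what such a network learns: the denoiser, the cavity, and the concrete score are three coordinates of the exact reverse process. They left open how to realize that process with a finite-step sampler.

The obstacle is the factorization error. An evaluation gives only one-token marginals, and updating tokens independently discards their correlations. Existing analyses shrink the steps until the discarded correlation is at most $\varepsilon$ in KL divergence. This takes $\tilde O(D/\varepsilon)$ evaluations, and $D$ is of order $L$ even for a Markov chain. Exact simulation takes about one evaluation per token. Speculative methods reach $\tilde O(\sqrt L)$ parallel rounds, but still make linearly many calls. This leaves the question:

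<p align="center"><i>What must a network output for every distribution to be sampled in far fewer than L evaluations?</i></p>

When the vocabulary is at least as large as the sequence length, the three coordinates are not enough. It suffices to add a fourth: the likelihood $q_t(z)$ of the input, whose ratios are the concrete score. We prove the following.

**(i) A square-root law.** With a likelihood head, masked, uniform, and interpolating (GIDD) diffusion can be sampled to total variation $\varepsilon$ in $(1+\sqrt D)\,\mathrm{polylog}(L/\varepsilon)$ expected evaluations (Theorem 1). This counts all evaluations, each on a single sequence. The sampler does not need to know $D$.

**(ii) Lossless sampling.** For any-order autoregressive networks, the output has exactly the law of token-by-token decoding, however the network was trained. The excess negative ELBO (NELBO) enters only the bound on the running time (Theorem 2).

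**(iii) Necessity and optimality.** Without the likelihood, GIDD with uniform weight $\lambda$ needs $\tilde\Omega(\min\{L,\sqrt{LV/\lambda}\})$ evaluations (Theorem 3). With it, the square root of $D$ is optimal (Theorem 4).

| Kernel | Previous upper bound | Three coordinates, worst case with $V\ge L$, $D\le L$ | With the likelihood |
|---|---|---|---|
| Masked | $\tilde O(D/\varepsilon)$ | $\tilde\Omega(L)$ (Chen and Wang, 2026) | $\tilde O(1+\sqrt D)$, exact |
| Uniform | $\tilde O(D/\varepsilon)$ | $\tilde\Omega(L)$ (Theorem 3) | $\tilde O(1+\sqrt D)$ |

## 2 Discrete diffusion with a fourth coordinate

Let $X\sim q_0$ on $[V]^L$, with $L\ge2$. We write $z^i$ for a token and $z^{-i}$ for the remaining tokens. Positions are noised independently with kernel

$$q^i_{t\mid0}(\cdot\mid x)=\alpha_t\,\delta_x+\beta_t\,\omega,\qquad \beta_t=1-\alpha_t, \tag{1}$$

where $\alpha_t$ decreases continuously from $1$ to $0$ and $\omega$ is a fixed law on a finite alphabet. Between times $s<t$, each token is *re-noised*, that is, replaced by a fresh draw from $\omega$, with probability $1-\alpha_t/\alpha_s$. GIDD takes $\omega=(1-\lambda)\delta_{\rm mask}+\lambda\,\mathrm{unif}([V])$. Masked diffusion is $\lambda=0$ and uniform diffusion is $\lambda=1$.

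Let $Z_t\sim q_t$ be the noisy sequence. The *denoiser* is $\pi_i=\mathrm{Law}(X^i\mid Z_t)$ and the *cavity* is $\mu_i=\mathrm{Law}(X^i\mid Z_t^{-i})$. The *score* consists of the ratios $q_t(z')/q_t(z)$ over one-token changes. The cavity determines the other two by Bayes' rule.

One evaluation at $(z,t)$ returns estimates $\pi_i^\theta(\cdot\mid z,t)$ for all $i$, each supported on clean tokens compatible with $z^i$. A model with a *likelihood head* also returns one number $q^\theta_t(z)\ge0$. The model is *$\eta$-accurate* if, for every $t$,

$$\sum_i\mathbb E\,\|\pi_i^\theta(\cdot\mid Z_t,t)-\pi_i\|_1\le\eta,\qquad \sum_z|q_t^\theta(z)-q_t(z)|\le\eta. \tag{2}$$

The second condition is dropped when there is no such head. We measure the dependence in the data, in nats, by

$$\mathrm{TC}(X)=\sum_iH(X^i)-H(X),\qquad \mathrm{DTC}(X)=H(X)-\sum_iH(X^i\mid X^{-i}),$$

and put $D=\min\{\mathrm{TC}(X),\mathrm{DTC}(X)\}$. Then $D\le H(X)\le L\log V$.

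## 3 The square-root law

**Theorem 1 (Square-root law).** *Fix a kernel (1) and $\varepsilon\in(0,1)$. Put $R=\log(12L/\varepsilon)$ and $N=1+\lceil32R^2L^2/\varepsilon\rceil$. There is a sampler with the following guarantee for every $q_0$ and every $\eta$-accurate model with a likelihood head. Its output is within total variation $\varepsilon+4N\eta$ of $q_0$, and if $\eta\le1/N$, then*

$$\boxed{\ \mathbb E[\mathrm{NFE}]=O\big(R^2+R^{5/2}\sqrt D\,\big).\ }$$

*The implied constant is absolute.*

For masked noise, the likelihood comes with a standard architecture. An *any-order autoregressive model* takes an ordered list of revealed positions and their tokens, and predicts each remaining position. With causal attention, the same pass gives the product of the probabilities that the model assigns to the revealed tokens in turn (Yang et al., 2019). We count this pass as one evaluation.

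Let $p^{\theta,\sigma}$ be the law obtained by decoding one token at a time in the order $\sigma$. For uniformly random $\sigma$, the model's excess NELBO is

$$\mathcal E=\mathbb E_\sigma\,\mathrm{KL}(q_0\,\|\,p^{\theta,\sigma})=\mathrm{NELBO}-H(X).$$

**Theorem 2 (Lossless sampling).** *There is a sampler whose output, for every any-order autoregressive model and every order $\sigma$, has exactly the law $p^{\theta,\sigma}$. For uniformly random $\sigma$,*

$$\boxed{\ \mathbb E[\mathrm{NFE}]=O\Big(\log^2L\,\big(1+\sqrt{D\log L}+L\mathcal E\big)\Big).\ }$$

*In particular, exact masked-diffusion heads give an exact sample from any $q_0$ in $O(\sqrt{L\log V}\log^{5/2}L)$ expected evaluations.*

The classical reduction from sampling to counting calls the counting routine once per coordinate (Jerrum et al., 1986). Theorem 2 shortens it in two senses.

**Corollary 1 (Sampling via counting).** *Let $K=\log^2L\,(1+\sqrt{D\log L})$.*

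*(a) An exact masked denoiser with no likelihood head gives an exact sample in $O(K)$ expected rounds of $O(L)$ parallel evaluations.*

*(b) Suppose the generating polynomial $\sum_xq_0(x)\prod_iu_{i,x^i}$ has an arithmetic circuit of size $S$. Then $q_0$ can be sampled exactly in $O((S+LV)K)$ expected real arithmetic operations, comparisons, and uniform draws.*

> **Takeaway 1.** The factorization error does not have to be made small. With the likelihood of the noisy input it can be located and removed, at a cost of about $\sqrt D$ evaluations.

## 4 The bisection sampler

Both theorems use one algorithm. This section states its guarantees, and App. A proves them.

### 4.1 Following a path of measures

Let $n$ be a power of two, and let $\rho_0,\dots,\rho_n$ be nonnegative measures on a finite set. Assume that $\rho_0=\rho_n=0$ and that $\rho_1$ is a probability measure. We represent a sample from $\rho_m$ by a point $(y,u)$ with $0\le u<\rho_m(y)$. Step $m$ gains and loses the regions

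$$\mathsf G_m=\{(y,u):\rho_{m-1}(y)\le u<\rho_m(y)\},\qquad \mathsf L_m=\{(y,u):\rho_m(y)\le u<\rho_{m-1}(y)\}.$$

These regions carry *area*, meaning counting measure times Lebesgue measure. We designate some steps $m\ge2$ as *repairable*. Each comes with a *repair*: a Markov kernel that maps area on $\mathsf L_m$ onto area on $\mathsf G_m$.

One could follow the path by moving to the first step that loses the current point and repairing it there. This needs few repairs when the lost regions are small, but finding the first loss requires a scan. Bisection finds some loss quickly, though not necessarily the first. The key observation is that any rule is valid if, for each point, it pairs gains with losses *bijectively*.

Fix bits $w_0,\dots,w_n$ with $w_0=w_n=0$. Call a dyadic interval $[a,b]$ *rising* if $w_b-w_a=1$, and *falling* if $w_b-w_a=-1$. Identify step $m$ with $[m-1,m]$.

**Lemma 1 (Dyadic matching).** *Starting from a rising step, climb the dyadic tree as long as the parent interval is rising. Then move to the sibling, and descend through falling children to a single step. This is well defined and gives a bijection from rising steps to falling steps. It reads $w$ only at endpoints of dyadic intervals that contain the initial or the final step.*

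The **bisection sampler** is as follows.

1. Draw $(y,u)$ uniformly from $\mathsf G_1$, and set $m=1$.
2. With $w_j=\mathbf 1\{u<\rho_j(y)\}$, find the partner $m'$ of $m$ given by Lemma 1.
3. If $m'$ is not repairable, output $y$. Otherwise apply its repair to $(y,u)$, set $m=m'$, and return to 2.

The partner $m'$ may be smaller than $m$, so the sampler can revise earlier decisions.

**Lemma 2 (Cost and correctness).** *The expected number of repairs is at most the sum of the areas of $\mathsf G_m$ over repairable $m$. The output law $p$ satisfies*

$$p(y)\le\sum_{m\text{ not repairable}}\big(\rho_{m-1}(y)-\rho_m(y)\big)_+ .$$

### 4.2 Dyadic drafts

We apply this to trajectories $y=(y_0,\dots,y_N)$. Suppose that one evaluation at a prefix $y_{\le s}$ returns two things:

- a prefix likelihood $P_s(y_{\le s})\ge0$;
- the *draft* transition kernels $d_s(y_j\mid y_{<j})$, for all $j>s$ and all continuations of the prefix.

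Assume that $P_0$ is a known probability law.

For $k\ge1$, let $\ell(k)$ be the largest power of two dividing $k$, and put

$$k^-=k-\ell(k),\qquad B_k=\{j:\ k<j\le\min(k+\ell(k),N)\},\qquad B_0=\{1,\dots,N\}.$$

Stage $k$ redrafts only the block $B_k$. After stage $k$, transition $j$ therefore uses the draft made at stage $a(k,j)=\max\{s\le k:j\in B_s\}$. Define

$$\begin{aligned}\rho_{2k}(y)&=P_k(y_{\le k})\prod_{j>k}d_{a(k-1,j)}(y_j\mid y_{<j}),&&1\le k\le N,\\ \rho_{2k+1}(y)&=P_k(y_{\le k})\prod_{j>k}d_{a(k,j)}(y_j\mid y_{<j}),&&0\le k<N,\end{aligned} \tag{3}$$

and $\rho_m=0$ for all other $m$. This path leads from the initial draft to $P_N$. Write $d_s^{B_k}$ for the law of $y_{B_k}$ given $y_{\le k}$ under the draft $d_s$.

**Proposition 1 (Master bound).** *Put*

$$\varepsilon_k=\|P_{k-1}d_{k-1}-P_k\|_1,\qquad F_k=\sum_{y_{\le k}}P_k(y_{\le k})\,\mathrm{TV}\big(d_k^{B_k},d_{k^-}^{B_k}\big),$$

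*where the norm is over $y_{\le k}$. The steps $2k+1$ with $1\le k<N$ admit repairs. With these repairs, the output law $p$ satisfies*

$$\sum_y\big(p(y)-P_N(y)\big)_+\le\sum_{k=1}^N\varepsilon_k,\qquad \mathbb E[\mathrm{NFE}]\le2(\log_2N+4)\Big(1+\sum_{k=1}^{N-1}F_k\Big).$$

The square root arises as follows. There are about $N/\ell$ blocks of length $\ell$. Up to logarithms, the KL divergences between their old and new drafts sum to at most $D\ell/N$. By Pinsker's inequality and Cauchy–Schwarz, their total variations sum to $\tilde O(\sqrt D)$, whatever the value of $\ell$. Apps. B and C give the estimates.

> **Takeaway 2.** A speculative sampler does not need to find the first place where its draft fails. A failure found by bisection can be repaired without bias, provided the search is reversible.

## 5 Necessity of the fourth coordinate and of the square root

**Theorem 3 (Three coordinates are not enough).** *For every $a>0$ there is $c>0$ such that the following holds for all sufficiently large $L$, all $V\ge2$, and all $\lambda\in[0,1]$. Consider a GIDD sampler that receives the denoiser, cavity, and score at each evaluation, but no likelihood. Suppose it achieves total variation $1/4$ for every $q_0$ on $\{0,1\}^L\subseteq[V]^L$ and every $L^{-a}$-accurate model. Then on some such instance*

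$$\mathbb E[\mathrm{NFE}]\ge\frac{c}{\log^2L}\,\min\Big\{L,\sqrt{LV/\lambda}\Big\}.$$

These instances have $D\le L\log2$. Taking $a=3$ and $V\ge L$, Theorems 1 and 3 show that the likelihood head lowers their cost from $\tilde\Omega(L)$ to $\tilde O(\sqrt L)$, for every $\lambda$.

**Theorem 4 (The square root is optimal).** *For every $L\ge2$ there is a family of distributions with $\log V\le L\log(16L)$ and $D\le L^2\log(16L)$ with the following property. Any masked-diffusion sampler that achieves total variation $1/4$ on the family needs at least $(L-1)/2$ expected evaluations on one of its members, even with exact denoiser and likelihood heads. At inputs of likelihood zero, the denoiser returns a fixed default.*

Hence $\sqrt D$ cannot be replaced by $D^{1/2-c}$ in Theorem 1 or Theorem 2, for any $c>0$.

> **Takeaway 3.** The three coordinates determine the likelihood mathematically, but do not give cheap access to it. For large vocabularies, changing the kernel does not remove the linear worst case, and adding the likelihood does.

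## 6 Related work

The three coordinates and their conversions are due to Casado Noguerales et al. (2026) and, for uniform noise, Gourevitch et al. (2026). H. Chen and Ying (2024) simulate the reverse chain exactly with nearly linearly many evaluations. Bounds linear in TC or DTC were proved for masked diffusion by Chen, Cong, and Li (2025) and Lavenant and Zanella (2025), whose information curve we use in App. C. For uniform diffusion they are due to Dmitriev et al. (2026), Wainwright (2026), and Chen and Wang (2026). The telescoping and reverse data-processing estimates in App. B.3 are versions of their ideas, which we prove in the form we need.

The closest algorithm is the autospeculation of Anari et al. (2025), which improved on Anari, Gao, and Rubinstein (2024). It samples exactly in $O(\sqrt{L\log V}\log^3L)$ parallel rounds. We take from it the product drafts on dyadic blocks and the accounting by blockwise total variation. Its recursion makes linearly many calls in expectation, so its gain is in parallel time. Lemma 1 is what makes the total number of calls sublinear. Corollary 1(a) also replaces $L\log V$ by $D$ in the round bound.

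Resampling from a residual comes from speculative decoding (Leviathan et al., 2023; C. Chen et al., 2023), which Guo and Ermon (2025) apply to any-subset autoregressive models. Alternating between two matchings is in the spirit of the involution principle (Garsia and Milne, 1981) and of path-following arguments (Papadimitriou, 1994). Networks that output marginal likelihoods directly were proposed by Liu et al. (2023).

For Gaussian diffusion, F. Chen et al. (2026) obtain high-accuracy samples from $\tilde O(\sqrt{d_\star})$ score evaluations, where $d_\star$ is a covering dimension of the support. They need no likelihood head. Theorem 3 shows that this has no vocabulary-independent discrete counterpart. Its proof uses the random code of unknown rate introduced by Xun and Price (2026). Chen and Wang (2026) used that code to prove $\tilde\Omega(L)$ for masked noise and $\tilde\Omega(\sqrt L)$ for binary uniform noise. Our addition is the dependence on $V$ and $\lambda$. Theorem 4 combines the layered constraints of Anari, Gao, and Rubinstein (2024) with Reed–Solomon codes; such codes also underlie a lower bound of Chen, Cong, and Li (2025).

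## 7 Conclusion

With one additional scalar output, the reverse process of a masked, uniform, or GIDD model can be sampled in about $\sqrt D$ evaluations. Without it, the worst case is nearly linear for large vocabularies.

Our results are theoretical, and the running times are expectations. Theorem 1 needs inverse-polynomial accuracy of both heads, and we do not address how to train a likelihood head for uniform noise. Theorem 2 is lossless for any network, but guarantees a speedup only when the excess NELBO is small. Theorem 4 proves optimality in $D$ using a large vocabulary, and does not give a matching bound for each fixed $V$.

## A The bisection sampler

### A.1 Proof of Lemma 1

The increment $w_b-w_a$ of an interval lies in $\{-1,0,1\}$ and is the sum of the increments of its two children. So a rising interval of length at least two has exactly one rising child, and likewise for falling intervals.

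The root has increment $0$. The climb therefore stops at a rising interval $I$ whose parent is not rising. That parent has increment $0$, so the sibling of $I$ is falling, and the descent is uniquely determined.

Run the same procedure from the final step with rising and falling exchanged. It climbs to the sibling of $I$, crosses to $I$, and descends through the unique rising children to the initial step. By symmetry, the two procedures are mutually inverse. Every bit read is at an endpoint of an interval containing the initial or the final step. ∎

### A.2 Proof of Lemma 2

For fixed $(y,u)$, step $m$ rises exactly when $(y,u)\in\mathsf G_m$, and falls exactly when $(y,u)\in\mathsf L_m$. By Lemma 1, the map $(m,y,u)\mapsto(m',y,u)$ is an area-preserving bijection from $\bigsqcup_m\mathsf G_m$ to $\bigsqcup_m\mathsf L_m$.

Let $\nu$ be area on $\mathsf G_1$, which is the initial law. Let $\gamma$ be area on the disjoint union of the $\mathsf G_m$ with $m$ repairable. Let $T$ be the sub-Markov kernel that performs one matching and one repair, and is killed when the sampler outputs.

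The matching sends $\nu+\gamma$ to a measure dominated by area on $\bigsqcup_m\mathsf L_m$. Hence $(\nu+\gamma)T\le\gamma$. Induction on $J$ gives

$$\sum_{j=0}^J\nu T^j=\nu+\Big(\sum_{j=0}^{J-1}\nu T^j\Big)T\le\nu+\gamma. \tag{4}$$

The expected number of repairs is thus at most the mass of $\gamma$. In particular, the sampler stops almost surely.

The law of its final triple $(m',y,u)$ is the image of $\sum_j\nu T^j$ under the matching, restricted to non-repairable $m'$. By (4), it is dominated by area. Integrating over $u$ and summing over $m'$ proves the bound on $p$. ∎

### A.3 Proof of Proposition 1

Let $n\le4N$ be the smallest power of two exceeding $2N$.

*Odd steps.* Let $1\le k<N$. The block $B_{k^-}$ contains $B_k$, and every $B_s$ with $k^-<s<k$ ends at or before $k$. Thus $a(k-1,j)=k^-$ for $j\in B_k$. The measures $\rho_{2k}$ and $\rho_{2k+1}$ therefore differ only in using $d_{k^-}$ or $d_k$ on $B_k$.

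For each prefix $y_{\le k}$, the lost and gained regions have the same area, namely $P_k(y_{\le k})\,\mathrm{TV}(d_k^{B_k},d_{k^-}^{B_k})$. The following is consequently a repair:

1. Keep $y_{\le k}$, and draw $y_{B_k}$ proportionally to $(d_k^{B_k}-d_{k^-}^{B_k})_+$.
2. Draw the later $y_j$ from their drafts $d_{a(k,j)}$.
3. Draw $u$ uniformly from $[\rho_{2k}(y),\rho_{2k+1}(y))$.

The gained region has total area $F_k$.

*Even steps.* We have $a(k-1,k)=k-1$. So $\rho_{2k-1}$ and $\rho_{2k}$ are $P_{k-1}d_{k-1}$ and $P_k$ followed by the same kernels, and their $\ell_1$ distance is $\varepsilon_k$. The only other non-repairable step that loses area is $2N+1$, which loses $P_N$. Lemma 2 gives the claimed bound on $p$.

*Evaluations.* The *binary prefixes* of an integer $k$ are $k,k^-,k^{--},\dots,0$. If $s\le k$ and $B_s$ contains some $j>k$, then $s$ is a binary prefix of $k$. Computing $\rho_m(y)$ therefore needs evaluations only at the stages $\lfloor m'/2\rfloor$, where $m'$ is a binary prefix of $m$.

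The dyadic intervals containing a given step have $\log_2n+2$ endpoints in total. This set is closed under taking binary prefixes. Indeed, each endpoint $m\notin\{0,n\}$ is the midpoint of one of these intervals, and that interval has left endpoint $m^-$.

By Lemma 1, a matching thus costs at most $2(\log_2N+4)$ evaluations. The subsequent repair reuses them, because it keeps $y_{\le k}$. The initial draw uses only the stage-$0$ evaluation, which is counted in the first matching. By Lemma 2, the expected number of matchings is at most $1+\sum_kF_k$. ∎

**Remark 1 (Residual sampling).** The residual can be sampled without further evaluations: propose from $d_k^{B_k}$ and accept with probability $(1-d_{k^-}^{B_k}/d_k^{B_k})_+$. This takes $1/\mathrm{TV}$ proposals on average. By (4), the expected number of repairs at a given prefix is at most $P_k(y_{\le k})\,\mathrm{TV}$. Over the entire run, stage $k$ therefore uses at most $\|P_k\|_1$ proposals in expectation.

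## B The square-root law

This appendix proves Theorem 1. We use the following elementary fact. If $\nu,\nu'$ are laws of a pair $(U,U')$, then the triangle inequality gives

$$\mathbb E_{U\sim\nu}\,\mathrm{TV}\big(\nu(\cdot\mid U),\nu'(\cdot\mid U)\big)\le\|\nu-\nu'\|_1, \tag{5}$$

whatever convention is used for conditioning on null events.

### B.1 Grid and drafts

Put $h=2R/(N-1)$. Choose times $t_0>\dots>t_N=0$ such that, writing $\alpha_k,\beta_k$ for $\alpha_{t_k},\beta_{t_k}$,

$$\log(\alpha_k/\beta_k)=-R+kh,\qquad 0\le k<N.$$

Then $\alpha_0\le e^{-R}$ and $\beta_{N-1}\le e^{-R}$. For $j<k<N$,

$$\alpha_k-\alpha_j=\alpha_k\beta_j\big(1-e^{-(k-j)h}\big). \tag{6}$$

Let $Y_k=Z_{t_k}$, so that $Y_N=X$, and let $P_k^\star$ be the law of $Y_{\le k}$. Set $P_0=\omega^{\otimes L}$ and, for $k\ge1$,

$$P_k(y_{\le k})=q^\theta_{t_k}(y_k)\prod_{j=1}^kq_{t_{j-1}\mid t_j}(y_{j-1}\mid y_j).$$

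The forward kernels are known, so one evaluation gives the likelihood of an entire trajectory prefix. We have $\|P_0-P_0^\star\|_1\le2Le^{-R}$, and $\|P_k-P_k^\star\|_1\le\eta$ for $k\ge1$.

The draft $d_s$ treats positions independently. It draws $x^i\sim\pi_i^\theta(\cdot\mid y_s,t_s)$, and then draws $y^i_{s+1},\dots,y_N^i$ from the noising process conditioned on $Y^i_s=y_s^i$ and $Y_N^i=x^i$. Its transition kernels are the successive conditionals at each position, defined arbitrarily on null events. Let $d_s^\star$ be the draft built from the exact denoiser. Under $d_s^\star$, the trajectory of each single position has its true law given $Y_s=y_s$.

The sampler runs Proposition 1 and returns $y_N$.

### B.2 Accuracy

Fix $1\le k<N$. Given $(X,Y_{k-1})$, positions were re-noised between $t_k$ and $t_{k-1}$ independently. By Bayes' rule and (6), each was re-noised with probability at most

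$$\frac{1-\alpha_{k-1}/\alpha_k}{\beta_{k-1}}\le h.$$

Given $Y_{k-1}=z$, the true law of $Y_k$ and its law under $d^\star_{k-1}$ have the same one-position marginals. Under both, any two given positions change with probability at most $h^2$.

For a sequence $z'$, let $z[i]$ be $z$ with its $i$-th token replaced by $z'^i$. Consider the signed measure

$$\delta_z+\sum_i(\delta_{z[i]}-\delta_z).$$

It equals $\delta_{z'}$ if at most one position changes. If $c\ge2$ positions change, its $\ell_1$ distance from $\delta_{z'}$ is $2c\le2c(c-1)$. Its expectation depends only on the marginals of $z'$. Both laws are therefore within $2L^2h^2$ of the same signed measure, and hence within $4L^2h^2$ of each other.

At the last step, both laws change at most $L\beta_{N-1}$ positions in expectation, averaged over $Y_{N-1}$. Their average $\ell_1$ distance is thus at most $4Le^{-R}$.

Replacing the exact heads by learned ones adds at most $3\eta$ to each $\varepsilon_k$. Including the error of $P_0$,

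$$\sum_k\varepsilon_k\le6Le^{-R}+4(N-1)L^2h^2+3N\eta\le\varepsilon+3N\eta.$$

Since $\|P_N-P_N^\star\|_1\le\eta$, Proposition 1 gives

$$\mathrm{TV}(p,P_N^\star)=\sum_y(p(y)-P_N^\star(y))_+\le\varepsilon+4N\eta.$$

The same bound holds for the last coordinate.

### B.3 The information budget

Fix $k\ge1$, and write $\ell=\ell(k)$, $s=k-\ell$, and $e=k+\ell$. Call $k$ *regular* if $e<N$ and $\ell h\le1$. For regular $k$, let $W_k$ be the expectation under $P_k^\star$ of $\mathrm{KL}(d_k^{\star B_k}\,\|\,d_s^{\star B_k})$.

**Lemma 3 (Budget at one scale).** *For each $\ell$, the sum of $W_k$ over regular $k$ with $\ell(k)=\ell$ is at most $48\,\ell hD$.*

*Proof.* Write $A=Y_k$ and $B=Y_s$, so that $B$ is a further noising of $A$. Let $\mu_i=\mathrm{Law}(X^i\mid A^{-i})$ and $\mu_i'=\mathrm{Law}(X^i\mid B^{-i})$. Define

$$G(\alpha)=\sum_i\mathbb E\,\mathrm{KL}\big(\alpha\mu_i+(1-\alpha)\omega\ \big\|\ \alpha\mu_i'+(1-\alpha)\omega\big).$$

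Then $G(\alpha_j)=\sum_iI(Y_j^i;A^{-i}\mid B^{-i})$ for every $j$.

Both drafts factor over positions, and their factors are true conditional laws. Hence

$$\begin{aligned}W_k&=\sum_iI\big(Y^i_{k+1},\dots,Y_e^i;A^{-i}\mid B,Y_s^i,\dots,Y_k^i\big)\\&=\sum_iI(Y_e^i;A^{-i}\mid A^i,B^{-i})=G(\alpha_e)-G(\alpha_k).\end{aligned} \tag{7}$$

The second equality uses the Markov property of the noise at position $i$. The third uses the chain rule and the fact that $A^i$ is an independent noising of $Y_e^i$.

*Total correlation.* The function $G$ is convex, by joint convexity of KL. With (6), this gives

$$W_k\le\frac{\alpha_e-\alpha_k}{\beta_k}\big(G(1)-G(\alpha_k)\big)\le\ell h\sum_iI(X^i;A^{-i}\mid A^i,B).$$

Given $(X,B)$, the $A^i$ are independent, and the law of $A^i$ depends only on $(X^i,B^i)$. Thus $I(X;A\mid B)\le\sum_iI(X^i;A^i\mid B)$. Write $\mathrm{TC}(X\mid B)=\sum_iH(X^i\mid B)-H(X\mid B)$. Then

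$$\mathrm{TC}(X\mid B)-\mathrm{TC}(X\mid A)=\sum_iI(X^i;A\mid B)-I(X;A\mid B)\ge\sum_iI(X^i;A^{-i}\mid A^i,B).$$

This holds for any two noise levels. In particular, $\mathrm{TC}(X\mid Y_j)$ is nonincreasing in $j$ and lies in $[0,\mathrm{TC}(X)]$. The intervals $[s,k]$ at a fixed scale are disjoint, so $\sum_kW_k\le\ell h\,\mathrm{TC}(X)$.

*Dual total correlation.* Taylor's formula for $x\log x$ writes each KL divergence in $G(\alpha)$ as

$$\sum_{v:\,\mu_i(v)\ne\mu_i'(v)}\int_0^1\frac{\alpha^2\,(\mu_i(v)-\mu_i'(v))^2\,(1-\tau)}{\alpha\,[\tau\mu_i(v)+(1-\tau)\mu_i'(v)]+(1-\alpha)\,\omega(v)}\,d\tau.$$

When $\alpha$ increases to $\alpha'<1$, the denominator remains at least $(1-\alpha')/(1-\alpha)$ times its old value. Therefore

$$G(\alpha')\le\Big(\frac{\alpha'}{\alpha}\Big)^2\frac{1-\alpha}{1-\alpha'}\,G(\alpha).$$

On the grid, this gives $G(\alpha_e)\le\exp(2\ell h)G(\alpha_k)$ and $G(\alpha_k)\le\exp(2\ell h)G(\alpha_s)$. Since $\ell h\le1$, equation (7) yields $W_k\le48\,\ell h\,G(\alpha_s)$.

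Next, $G(\alpha_s)=\sum_i[H(B^i\mid B^{-i})-H(B^i\mid A^{-i})]$. The chain rule gives

$$\begin{aligned}H(A)-H(B)&=H(A\mid B)-\sum_iH(B^i\mid A^i),\\ H(A^i\mid A^{-i})-H(B^i\mid A^{-i})&=H(A^i\mid A^{-i},B)-H(B^i\mid A^i).\end{aligned}$$

Combining these identities,

$$\mathrm{DTC}(A)-\mathrm{DTC}(B)-G(\alpha_s)=H(A\mid B)-\sum_iH(A^i\mid A^{-i},B)\ge0.$$

This also holds for any two noise levels, so $\mathrm{DTC}(Y_j)$ is nondecreasing in $j$ and lies in $[0,\mathrm{DTC}(X)]$. Summing over the disjoint intervals gives $\sum_kW_k\le48\,\ell h\,\mathrm{DTC}(X)$. ∎

### B.4 Counting evaluations

By (2) and (5), applied at each position,

$$F_k\le\mathbb E\,\mathrm{TV}\big(d_k^{\star B_k},d_{k^-}^{\star B_k}\big)+3\eta,$$

where the expectation is under $P_k^\star$. A given scale $\ell$ has at most $(N-1)/\ell$ stages. By Pinsker's inequality, Cauchy–Schwarz, and Lemma 3, the expectations for its regular stages sum to at most

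$$\sqrt{\frac{N-1}{\ell}\cdot24\,\ell hD}=\sqrt{48RD}.$$

At each scale, at most one stage has $k+\ell(k)\ge N$. In total, at most $(N-1)h=2R$ stages have $\ell(k)h>1$. For these stages we bound the total variation by $1$. There are at most $\log_2N+1$ scales, so

$$\sum_kF_k\le2R+(\log_2N+1)\big(1+\sqrt{48RD}\big)+3N\eta.$$

Since $\log N=O(R)$, Proposition 1 completes the proof of Theorem 1. ∎

## C Lossless sampling

### C.1 Proof of Theorem 2

*Exactness.* Take $N=L$, let $y_0$ be constant, and let $y_j$ be the token at position $\sigma(j)$. Let $P_k$ be the model's prefix likelihood. Let $d_s(y_j\mid y_{<j})$ be its prediction for position $\sigma(j)$ given the first $s$ tokens. Then $P_k=P_{k-1}d_{k-1}$, so every $\varepsilon_k$ vanishes. Proposition 1 gives $p\le P_L=p^{\theta,\sigma}$. Both are probability laws, so they are equal.

*Change of measure.* We have $\sum_kF_k=\mathbb E_{p^{\theta,\sigma}}f$, where

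$$f=\sum_k\mathrm{TV}(d_k^{B_k},d_{k^-}^{B_k})\in[0,L].$$

For probability laws $p,q$, we have $p\le2q+2(\sqrt p-\sqrt q)^2$ pointwise, and $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(q\|p)$. Hence

$$\mathbb E_\sigma\sum_kF_k\le2\,\mathbb E_\sigma\mathbb E_{q_0}f+2L\mathcal E. \tag{8}$$

From now on, expectations are over $\sigma$ and $X\sim q_0$, and $d^\star$ denotes the drafts built from the true conditionals.

*Model error.* Let $e_s$ be the expected KL divergence from the true conditional of $X^{\sigma(s+1)}$, given the first $s$ tokens, to the model's prediction. The chain rule gives $\sum_se_s=\mathcal E$. Since $\sigma$ is uniform, the same expected error $e_s$ applies to every later position.

Replacing $d$ by $d^\star$ at a stage $k$ of scale $\ell$ therefore costs at most $\sqrt{\ell e_k/2}+\sqrt{\ell e_{k^-}/2}$ in expected total variation. At a fixed scale, the indices $k$ and $k^-$ are all distinct, and there are at most $2L/\ell$ of them. These costs sum to at most $\sqrt{L\mathcal E}$.

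*Exact drafts.* Let $h_k$ be the entropy of $X^{\sigma(k+1)}$ given the first $k$ tokens, averaged over $\sigma$. Put $\delta_j=h_{j-1}-h_j\ge0$. From $H(X)=\sum_{k<L}h_k$ we get

$$\mathrm{TC}(X)=\sum_{j=1}^{L-1}(L-j)\,\delta_j,\qquad \mathrm{DTC}(X)=\sum_{j=1}^{L-1}j\,\delta_j.$$

Let $\Delta_k=\sum_{k^-<j\le k}\delta_j$. The expectation of $\mathrm{KL}(d_k^{\star B_k}\|d_{k^-}^{\star B_k})$ is $|B_k|\Delta_k$. Over the stages of one scale,

$$\sum_k(L-k)\Delta_k\le\mathrm{TC}(X),\qquad\sum_kk^-\Delta_k\le\mathrm{DTC}(X).$$

These stages are spaced $2\ell$ apart and have $|B_k|\le\min(\ell,L-k)$. Thus both $\sum_k|B_k|/(L-k)$ and $\sum_{k:\,k^->0}|B_k|/k^-$ are $O(\log L)$.

Apply Pinsker's inequality and Cauchy–Schwarz with either weighting, bounding the single term with $k^-=0$ by $1$. The expected total variations at this scale sum to $O(1+\sqrt{D\log L})$.

Summing over the $O(\log L)$ scales and using (8),

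$$\mathbb E_\sigma\sum_kF_k=O\Big(\log L\,\big(1+\sqrt{D\log L}+\sqrt{L\mathcal E}\big)+L\mathcal E\Big).$$

Proposition 1 and $\sqrt{L\mathcal E}\le1+L\mathcal E$ finish the proof. ∎

### C.2 Proof of Corollary 1

For (a), evaluate the denoiser on all initial segments of a prefix in one round. This gives the prefix likelihood and the draft. Apply Theorem 2 with $\mathcal E=0$.

For (b), set $u_{i,v}=\mathbf 1\{v=x^i\}$ at revealed positions, and $u_{i,v}=1$ elsewhere. The polynomial then equals the prefix likelihood. When this value is positive, the partial derivatives at unrevealed positions, divided by it, are the conditional marginals. The value and the whole gradient of a size-$S$ circuit can be computed in $O(S)$ operations (Baur and Strassen, 1983). Each evaluation therefore costs $O(S+LV)$.

Each iteration uses a further $O(L\log L+LV)$ operations to compute the needed $\rho_m(y)$ and to redraw tokens. By Remark 1, residual sampling costs $O(V\sum_k|B_k|)=O(LV\log L)$ in expectation over the whole run. ∎

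## D Lower bounds

### D.1 Proof of Theorem 3

*The instance.* Put $\kappa=\lambda/V$ and

$$b=2a+4,\qquad r=b\,(1+\sqrt{\kappa L})\log L,\qquad W=(r+1+b)\log_2L.$$

Choose an integer $k$ uniformly in $[L/4,L/2]$. Let $\mathcal C$ be a list of $2^k$ independent uniform words in $\{0,1\}^L$, and let $X$ be a uniformly chosen entry of the list.

Fix a position $i$ and an input $(z,t)$. Let $A=\{j\ne i:z^j\in\{0,1\}\}$ and $n=|A|$. Under the noising process, $A$ and the tokens outside $A\cup\{i\}$ are independent of $(\mathcal C,X)$. On $A$, the bits of $X$ are flipped independently with probability $p=\beta_t\kappa/(\alpha_t+2\beta_t\kappa)$. When $\alpha_t>1/8$ we have $p\le8\kappa$, and we put

$$I=\{e\in\{0,\dots,n\}:|e-np|\le r\},\qquad k^*=n-\log_2\binom n{\lfloor np\rfloor}.$$

By Bernstein's inequality, the number of flips lies in $I$ except with probability $2L^{-b/2}$, for large $L$. Adjacent binomial coefficients differ by a factor of at most $L$, so

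$$\Big|\,n-\log_2\binom ne-k^*\Big|\le(r+1)\log_2L\qquad\text{for }e\in I. \tag{9}$$

Define a cavity head $\mu_i^\theta$, depending on the input only through $z^{-i}$ and $t$, by three cases.

1. If $\alpha_t\le1/8$ or $k>k^*+W$, it is uniform on $\{0,1\}$.
2. Otherwise, if $k<k^*-W$, it is the point mass at the $i$-th bit of the first codeword whose distance from $z$ on $A$ lies in $I$. If there is no such codeword, it is uniform on $\{0,1\}$.
3. In all other cases it is the exact cavity.

The denoiser and score are obtained by conversion, with fixed defaults wherever a quantity is undefined.

*Accuracy.* We show that $\mathbb E\|\mu_i^\theta-\mu_i\|_1=O(L^{-b/2})$ for each $k,t,i$, where the expectation includes $\mathcal C$.

Consider case 1 with $\alpha_t>1/8$. Reveal the number $e$ of flips. By convexity, this can only increase the expected distance of the posterior from uniform. Let $M(y,v)$ count the codewords that have $i$-th bit $v$ and lie at distance $e$ from $y\in\{0,1\}^A$. The expected distance is then

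$$\sum_y\frac{\mathbb E\,|M(y,0)-M(y,1)|}{2^k\binom ne}\le\Big(2^{n-k}\Big/\binom ne\Big)^{1/2}. \tag{10}$$

The inequality holds because each difference is a sum of $2^k$ independent centered variables of variance $2^{-n}\binom ne$. By (9), the right side is at most $L^{-b/2}$ for $e\in I$.

If $\alpha_t\le1/8$, reveal instead the set of positions other than $i$ that were never re-noised. It has at most $L/5$ elements except with probability $\exp(-\Omega(L))$. Applying (10) to this set with $e=0$ gives $2^{-L/40}$.

In case 2, equation (9) shows that a codeword other than the chosen entry qualifies with probability at most

$$2^{k-n}\sum_{e\in I}\binom ne\le L^{1-b}. \tag{11}$$

Thus $\mu_i^\theta=\delta_{X^i}$ except with probability $O(L^{-b/2})$. Jensen's inequality gives $\mathbb E\|\mu_i^\theta-\mu_i\|_1\le\mathbb E\|\mu_i^\theta-\delta_{X^i}\|_1$ in this case. Case 3 has no error.

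By (5), the expected denoiser error is at most twice the cavity error. Markov's inequality shows that, for each fixed $t$, the first bound in (2) with $\eta=L^{-a}$ fails with probability $O(L^{a+1-b/2})=O(1/L)$ over $\mathcal C$. At every $t$ where it fails, replace the head by the exact cavity. The resulting model is $L^{-a}$-accurate for every $(k,\mathcal C)$.

*Hardness.* Run the sampler with the dummy cavity that is always uniform on $\{0,1\}$. Its queries and its output are independent of $(k,\mathcal C)$. A fixed query receives a different answer from the real model only in three situations.

- Case 3 applies at some position. A query involves at most two values of $n$, so this has probability $O(W/L)$ over $k$.
- Case 2 finds a codeword at some position. By the count in (11), this has probability at most $L^{2-b}$.
- The head was replaced at time $t$. This has probability $O(1/L)$.

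A fixed output is a codeword with probability at most $2^{-L/2}$. Couple the dummy and real runs through the sampler's randomness. The probability that the real run outputs a codeword within $m$ evaluations is then at most $O(mW/L)+2^{-L/2}$.

If the expected number of evaluations is at most $m/4$ on every instance, the same probability is at least $3/4-1/4=1/2$. Hence $m=\Omega(L/W)$, which is the claimed bound. ∎

### D.2 Proof of Theorem 4

Choose a prime $Q\in[8L,16L]$. For $1\le j<L$, let $C_j\subset\mathbb F_Q^L$ consist of the evaluations of polynomials of degree less than $j$ at $L$ fixed distinct points. Given shifts $c_j\in\mathbb F_Q^L$, draw the layers $X_j$ independently and uniformly from the cosets $c_j+C_j$. Token $i$ is the vector $(X_1^i,\dots,X_{L-1}^i)$. Then $V=Q^{L-1}$ and $D\le H(X)=\binom L2\log Q$.

Choose the shifts independently and uniformly, and consider a query with $n$ visible tokens. We use two facts.

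- Any $j$ coordinates of layer $j$ are independent and uniform. The likelihood and the denoiser involve at most $n+1$ positions at a time, so the answer depends only on the shifts $c_j$ with $j\le n$.
- If $n>j$, a fixed query is consistent with layer $j$ with probability $Q^{j-n}\le1/Q$ over $c_j$. Otherwise its likelihood is zero.

Simulate the first $L-2$ queries as follows. Answer the $m$-th query truthfully if it has at most $m$ visible tokens. Otherwise return likelihood zero and the default denoiser.

By the first fact, the $m$-th simulated query depends only on $c_1,\dots,c_{m-1}$ and the sampler's randomness. By the second, its simulated answer is wrong with probability at most $1/Q$. An output produced within $L-2$ simulated queries is independent of $c_{L-1}$, so it lies in the support with probability at most $1/Q$.

The real sampler therefore outputs a point of the support within $L-2$ evaluations with probability at most $(L-1)/Q\le1/8$. It must output such a point with probability at least $3/4$. So it makes at least $L-1$ evaluations with probability at least $5/8$, averaged over the shifts. For some choice of shifts, its expected number of evaluations is at least $(L-1)/2$. ∎
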